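# A short proof of the Johnson–Lindenstrauss lemma for $k$-dimensional affine subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dmitriyuk and Gordon showed that, given $p$ affine subspaces of $\ell_2^n$ of dimension at most $k$, some linear map into $\ell_2^m$ has distortion at most $D$ on each of them. Here $m=O(\varepsilon^{-2}(k+\ln p))$ if $D=1+\varepsilon<2$, and $m=O(k+\ln p/\ln D)$ if $D\ge2$. We derive both bounds from one elementary moment inequality for $A+A^{-1}-2I$, where $A$ is a Gaussian Gram matrix. The derivation uses no nets, no concentration theorem and no comparison of Gaussian processes. A volume argument shows that the second bound is optimal for $p\le4^n$, which includes the original range $p\le\binom nk$. A separate short argument, which does use Gaussian concentration, gives the extension to normed target spaces up to absolute constants.

2020 *Mathematics Subject Classification*: 46B09, 46B07, 60B20.
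*Key words and phrases*: dimension reduction, affine subspaces, Gaussian matrices, large distortion.

**1. Introduction.** Dimension reduction in Euclidean space starts from a 1984 theorem of Johnson and Lindenstrauss [10].

THEOREM 1.1. *For $0<\varepsilon<1$, every set of $N\ge2$ points in a Hilbert space admits a map into $\ell_2^m$, $m=O(\varepsilon^{-2}\ln N)$, of distortion at most $1+\varepsilon$.*

Larsen and Nelson [11] showed that this dimension is optimal in a wide range of the parameters. For the optimal order in the whole range see Jain [9].

Often the distances inside entire subspaces must be preserved, as in Magen's work on volumes [12] and in compressed sensing [1]. Dmitriyuk and Gordon [6, Theorem 1.2] treated an arbitrary finite family of subspaces, for both small and large distortion. Our purpose is to give a simpler proof of their theorem, which is Theorem 1.2 below.

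The earlier proofs known to us treat the two ranges of distortion separately. For small distortion, [6] uses Gordon's min-max theorem [8] and Gaussian concentration. The simplest alternative combines a net in each subspace with the two tail bounds for a chi-square variable (see [1, 17, 19]). This controls $A-I$, where $A$ is the Gram matrix of the map on the subspace. Such control gives no lower bound for $A$ once the error reaches $1$, so large distortion needs a further argument. In [6, Theorem 2.8] and [7] one first bounds the map from above on all the subspaces, then takes a net of mesh about $1/D$, and then applies a small ball estimate at its points. One could instead quote bounds for extreme singular values [2, 4], but these rest on the joint density of the eigenvalues or on Gaussian comparison.

We work with the matrix

$$B=A+A^{-1}-2I.$$

It is positive semidefinite, and the spectrum of $A$ lies in $[1/D,D]$ exactly when $\|B\|\le(D-1)^2/D$. This threshold is of order $\varepsilon^2$ for $D=1+\varepsilon<2$ and of order $D$ for $D\ge2$. Hence in both ranges it suffices to know $\|B\|$ up to a constant factor, and for this one test vector is enough. The proof of the upper bounds consists of computing a diagonal entry of $B$, making one substitution in an integral, and averaging over the test vector. The two ends of the spectrum and all values of $D$ are handled at once.

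Several ingredients are old. Random test vectors for extreme eigenvalues appear in Dixon [5]. The closest argument is that of Sankar, Spielman and Teng [16, Lemma 3.2 and Theorem 3.3], who bound the inverse of a square Gaussian matrix by using a random test vector and the distance from one row to the span of the others. Mourtada [13] averages over spherical caps to bound the smallest eigenvalue of a sample covariance matrix. The law of a diagonal entry of $A^{-1}$ is classical [14, Section 3.2], and the function $te^{1-t}$ used below is familiar from the tail bounds in [3]. What we have not found elsewhere is the use of $B$ and the moment inequality for it, Proposition 2.2.

All implied constants in this paper are absolute.

THEOREM 1.2. *Let $1\le k\le n$ and $p\ge1$. In* (i) *and* (ii), *$W_1,\dots,W_p$ are arbitrary affine subspaces of $\ell_2^n$ of dimension at most $k$.*

(i) *For $0<\varepsilon<1$, some linear $H:\ell_2^n\to\ell_2^m$ with $m=O(\varepsilon^{-2}(k+\ln p))$ satisfies*

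$$\|x-y\|_2\le\|Hx-Hy\|_2\le(1+\varepsilon)\|x-y\|_2\qquad(x,y\in W_l,\ 1\le l\le p).\tag{1}$$

(ii) *For $D\ge2$, some linear $H:\ell_2^n\to\ell_2^m$ with $m=O(k+\ln p/\ln D)$ satisfies*

$$D^{-1}\|x-y\|_2\le\|Hx-Hy\|_2\le\|x-y\|_2\qquad(x,y\in W_l,\ 1\le l\le p).\tag{2}$$

(iii) *If $p\le4^n$, and in particular if $p\le\binom nk$, there are $k$-dimensional linear subspaces $W_1,\dots,W_p$ of $\ell_2^n$ such that, for every $D\ge2$, each linear $H:\ell_2^n\to\ell_2^m$ satisfying* (2) *has*

$$m\ge\frac19\Big(k+\frac{\ln p}{\ln D}\Big).$$

*So for such $p$ the bound in* (ii) *is optimal in $k,p,D$, and the bound in* (i) *is optimal in $k,p$.*

REMARK 1.3. In (i) and (ii), a suitable multiple of a Gaussian matrix works with probability at least $1-\delta$, where $0<\delta<1$, as soon as

$$m\ge k+\frac{52\,(2k+\ln(p/\delta))}{\varepsilon^2},\qquad\text{respectively}\qquad m\ge k+\frac{48\,(2k+\ln(p/\delta))}{\ln D}.\tag{3}$$

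*Proof of Theorem 1.2.* Parts (i) and (ii), together with Remark 1.3, are proved in Section 2.1. For (iii) we use the standard volume argument, which in this subject goes back to [10].

Take a maximal subset of the unit ball of $\ell_2^n$ that contains $0$ and has mutual distances at least $1/2$. The balls of radius $1/2$ around its points cover the unit ball, so it has at least $2^n$ points. Keep $N=\lceil\sqrt p\,\rceil\le2^n$ of them, $x_1=0,x_2,\dots,x_N$. Since $\binom N2\le p$, we can choose $k$-dimensional linear subspaces $W_1,\dots,W_p$, distinct if $k<n$, so that every difference $x_i-x_j$ lies in one of them.

Let $H$ be linear and satisfy (2). It is injective on $W_1$, so $m\ge k$. The points $Hx_i$ lie in the unit ball of $\ell_2^m$, and the open balls of radius $1/(4D)$ around them are disjoint. Comparing volumes gives

$$\sqrt p\le N\le(4D+1)^m\le D^{4m}.$$

Hence $k+\ln p/\ln D\le m+8m$. Finally, if $H$ satisfies (1), then $H/2$ satisfies (2) with $D=2$. ∎

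REMARK 1.4. In [6, Theorem 1.2] the left side of (1) carries a factor $1-\varepsilon$. Optimality in $k,p$ for that form follows from (iii) with $D=\max(2,(1+\varepsilon)/(1-\varepsilon))$.

The proof of (iii) in [6] uses a lower bound of order $\rho^{m-k}/\sqrt m$ for the measure of a ball of radius $\rho$ in the Grassmann manifold. That manifold has dimension $k(m-k)$, so the bound fails for small $\rho$ when $2\le k<m$. The proof above avoids this step.

**2. Embedding one subspace into Euclidean space.** We first fix notation. Let $1\le k\le m$ and put $r=m-k+1$. Let $\Gamma$ be an $m\times k$ matrix with independent $\mathcal N(0,1/r)$ entries. Almost surely it has rank $k$, so we may define

$$A=\Gamma^{T}\Gamma,\qquad B=A+A^{-1}-2I.$$

An eigenvalue $\lambda$ of $A$ gives the eigenvalue $\lambda+1/\lambda-2=(\lambda-1)^2/\lambda$ of $B$. This function of $\lambda$ is nonnegative, is unchanged by $\lambda\mapsto1/\lambda$, and increases for $\lambda\ge1$. Thus $B$ is positive semidefinite, and for $D>1$ its operator norm satisfies

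$$\|B\|\le\frac{(D-1)^2}{D}\iff D^{-1}\|x\|_2^2\le\|\Gamma x\|_2^2\le D\|x\|_2^2\ \text{ for all }x\in\mathbb R^k.\tag{4}$$

We begin by estimating $B$ in a fixed direction.

LEMMA 2.1. *For every unit vector $x\in\mathbb R^k$,*

$$\mathbb E\big(1+\tfrac14\langle Bx,x\rangle\big)^{r/4}\le2^{(k+1)/2}.$$

*Proof.* For orthogonal $U$ the matrices $\Gamma U$ and $\Gamma$ have the same law, so we may take $x=e_1$. Let $F$ be the span of the last $k-1$ columns of $\Gamma$. Let $X$ and $Z$ be the squared lengths of the projections of the first column onto $F^\perp$ and $F$. Conditioning on $F$ shows that $rX$ and $rZ$ are independent chi-square variables with $r$ and $k-1$ degrees of freedom. (If $k=1$, then $Z=0$.)

Put $R=X+Z$, so that $A_{11}=R$. By Cramer's rule, $(A^{-1})_{11}$ is the Gram determinant of the last $k-1$ columns divided by that of all $k$ columns. Gram determinants are squared volumes, and volume is base times height, so $(A^{-1})_{11}=1/X$. Using $X\le R$ and $(1+R)/2\le e^{(R-1)/2}$, we get

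$$1+\frac{B_{11}}4=\frac{RX+2X+1}{4X}\le\frac{(1+R)^2}{4X}\le\frac{e^{R-1}}{X}=\frac{e^{Z}}{w(X)},\qquad\text{where }w(t)=te^{1-t}.\tag{5}$$

A standard Gaussian variable $g$ has $\mathbb Ee^{g^2/4}=\sqrt2$, so $\mathbb Ee^{rZ/4}=2^{(k-1)/2}$. The density of $X$ is proportional to $t^{r/2-1}e^{-rt/2}$, that is, to $w(t)^{r/2}/t$. Also $w(s^2)\le w(s)^2$, because $1-s^2\le2-2s$. Substituting $t=s^2$ in the numerator therefore gives

$$\mathbb E\,w(X)^{-r/4}=\frac{\int_0^\infty w(t)^{r/4}\,dt/t}{\int_0^\infty w(t)^{r/2}\,dt/t}=\frac{2\int_0^\infty w(s^2)^{r/4}\,ds/s}{\int_0^\infty w(t)^{r/2}\,dt/t}\le2.$$

Now raise (5) to the power $r/4$ and use the independence of $X$ and $Z$. ∎

Averaging over the direction turns this into a bound for the norm.

PROPOSITION 2.2. *For all $1\le k\le m$,*

$$\mathbb E\big(1+\tfrac16\|B\|\big)^{r/4}\le5^k.$$

*Proof.* Fix $B$, and let $v$ be a unit eigenvector for its largest eigenvalue. Since $B$ is positive semidefinite, $\langle Bx,x\rangle\ge\|B\|\langle x,v\rangle^2$ for all $x$.

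Let $z$ be uniform in the unit ball of $\mathbb R^k$, independent of $\Gamma$, and put $\theta=z/\|z\|_2$. The two balls of radius $1/3$ centered at $\pm\frac23v$ are disjoint and lie in the unit ball. Their points make an angle of at most $\arcsin\frac12$ with the line $\mathbb Rv$. So $\langle\theta,v\rangle^2\ge3/4$ with probability at least $2\cdot3^{-k}$, and

$$2\cdot3^{-k}\big(1+\tfrac3{16}\|B\|\big)^{r/4}\le\mathbb E_\theta\big(1+\tfrac14\langle B\theta,\theta\rangle\big)^{r/4}.$$

By Fubini's theorem and Lemma 2.1, the expectation of the right side over $\Gamma$ is at most $2^{(k+1)/2}$. It remains to note that $3/16>1/6$ and $3^k2^{(k-1)/2}<5^k$. ∎

**2.1.** *On families of affine subspaces.* Markov's inequality now gives one statement for all distortions. For $D>1$ put

$$\beta(D)=1+\frac{(D-1)^2}{6D}.$$

THEOREM 2.3. *Let $1\le k\le\min(m,n)$, $r=m-k+1$ and $D>1$. Let $W_1,\dots,W_p$ be affine subspaces of $\ell_2^n$ of dimension at most $k$, and let $G$ be an $m\times n$ matrix with independent $\mathcal N(0,1/r)$ entries. Then, with probability at least $1-p\,5^k\beta(D)^{-r/4}$,*

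$$D^{-1/2}\|x-y\|_2\le\|Gx-Gy\|_2\le D^{1/2}\|x-y\|_2\qquad(x,y\in W_l,\ 1\le l\le p).$$

*Proof.* Choose an $n\times k$ matrix $U_l$ with orthonormal columns whose range contains $W_l-W_l$. Then $GU_l$ has the same law as $\Gamma$. By (4) and Proposition 2.2, the inequalities fail on $W_l$ with probability at most

$$\Pr\big(1+\tfrac16\|B\|>\beta(D)\big)\le5^k\beta(D)^{-r/4}.$$

Sum over $l$. ∎

*Proof of Theorem 1.2*(i), (ii) *and Remark 1.3.* Since $\ln5<2$, the probability of failure in Theorem 2.3 is less than $\delta$ whenever

$$m\ge k+\frac{4\,(2k+\ln(p/\delta))}{\ln\beta(D)}.\tag{6}$$

For (i), take $D=1+\varepsilon$ and $H=D^{1/2}G$. Then $\ln\beta(D)\ge\ln(1+\varepsilon^2/12)\ge\varepsilon^2/13$.

For (ii), take $H=D^{-1/2}G$. Since $D\ge2$, Bernoulli's inequality gives $\beta(D)\ge1+(D-1)/12\ge D^{1/12}$.

In both cases (3) implies (6). Taking $\delta=1/2$ and the least $m$ allowed by (3) gives the stated orders of magnitude. ∎

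This completes the proof of Theorem 1.2.

**3. Random mappings into normed spaces.** Dmitriyuk and Gordon also extend their upper bounds to normed target spaces [6, Theorem 2.6 and Corollary 2.9]. We show that these extensions, too, follow from a computation in one fixed direction, although we do not recover the numerical constant of [6, Theorem 2.6]. Nothing in this section is needed for Theorem 1.2.

Let $g$ be a standard Gaussian vector in $\mathbb R^m$. For a linear map $u$ from $\ell_2^m$ to a normed space $Y$, write $\ell(u)=\mathbb E\|ug\|_Y$. We quote Gaussian concentration in its moment form (see [15, Chapter 2]).

THEOREM 3.1. *There is an absolute constant $c$ such that $(\mathbb E|\Phi(g)-\mathbb E\Phi(g)|^q)^{1/q}\le c\sqrt q$ for every $1$-Lipschitz $\Phi:\ell_2^m\to\mathbb R$ and every $q\ge2$.*

The conditioning in the next proof is an infinitesimal form of an argument of Schechtman [18]. Where he uses bounds for subgaussian processes, we use Morrey's classical inequality, whose proof we include.

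THEOREM 3.2. *There is an absolute constant $C$ with the following property. Let $0<\varepsilon,\delta<1$ and $1\le k\le n$, and let $W_1,\dots,W_p$ be affine subspaces of $\ell_2^n$ of dimension at most $k$. Suppose $u:\ell_2^m\to Y$ has $\|u\|\le1$ and $\ell(u)\ge C\varepsilon^{-1}\sqrt{k+\ln(p/\delta)}$. If $G$ is an $m\times n$ matrix with independent $\mathcal N(0,1)$ entries, then with probability at least $1-\delta$ the map $H=uG/\ell(u)$ satisfies*

$$(1-\varepsilon)\|x-y\|_2\le\|Hx-Hy\|_Y\le(1+\varepsilon)\|x-y\|_2\qquad(x,y\in W_l,\ 1\le l\le p).$$

*Proof.* Let $g_1,\dots,g_k$ be independent copies of $g$, and let $K$ be the unit ball of $\ell_2^k$. Put

$$\Phi(y)=\|uy\|_Y,\qquad f(x)=\Phi\Big(\sum_{j=1}^kx_jg_j\Big)-\ell(u)\|x\|_2,\qquad q=2k+\ln(p/\delta).$$

As in the proof of Theorem 2.3, it suffices to show that $\max_K|f|>\varepsilon\ell(u)$ has probability at most $\delta/p$. The functions $\Phi$ and $f$ are Lipschitz, hence differentiable almost everywhere.

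By homogeneity and rotation invariance, the law of $\|\nabla f(x)\|_2$ is the same for all $x\ne0$. Almost surely,

$$\nabla f(e_1)=\big(\Phi(g_1)-\ell(u),\ \langle g_2,\nabla\Phi(g_1)\rangle,\ \dots,\ \langle g_k,\nabla\Phi(g_1)\rangle\big).$$

Given $g_1$, the last $k-1$ coordinates are distributed as a standard Gaussian vector multiplied by $\|\nabla\Phi(g_1)\|_2\le1$. Theorem 3.1, applied to $\Phi$ and to the Euclidean norm, yields

$$(\mathbb E\|\nabla f(x)\|_2^q)^{1/q}\le c\sqrt q+(\sqrt k+c\sqrt q)\le(2c+1)\sqrt q\qquad(x\ne0).\tag{7}$$

Now fix $f$, let $z$ be uniform in $K$, and put $M=(\mathbb E_z\|\nabla f(z)\|_2^q)^{1/q}$. For $x\in K$ and $0<t\le1$, the point $x+t(z-x)$ is uniform in a subset of $K$ of relative volume $t^k$. Integrating along segments and using Hölder's inequality, we get

$$\mathbb E_z|f(z)-f(x)|\le2\int_0^1\mathbb E_z\|\nabla f(x+t(z-x))\|_2\,dt\le2M\int_0^1t^{-k/q}\,dt\le4M.$$

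Apply this at $x$ and at $0$. Since $f(0)=0$, it follows that $\max_K|f|\le8M$. By (7), Fubini's theorem and Markov's inequality,

$$\Pr\big(\max_K|f|>8e(2c+1)\sqrt q\big)\le e^{-q}\le\delta/p.$$

Thus $C=8\sqrt2\,e(2c+1)$ works. ∎

COROLLARY 3.3. *There is an absolute constant $C'$ with the following property. Let $D\ge4$ and let $W_1,\dots,W_p$ be as in Theorem 3.2. If some $u:\ell_2^m\to Y$ has $\|u\|\le1$ and $\ell(u)^2\ge C'(k+\ln p/\ln D)$, then some linear $H:\ell_2^n\to Y$ satisfies*

$$D^{-1}\|x-y\|_2\le\|Hx-Hy\|_Y\le\|x-y\|_2\qquad(x,y\in W_l,\ 1\le l\le p).$$

*Proof.* Theorem 1.2(ii), with $\sqrt D$ in place of $D$, gives $H_1:\ell_2^n\to\ell_2^{m_1}$ with $m_1=O(k+\ln p/\ln D)$. If $C'$ is large enough, Theorem 3.2 applies to the single subspace $\ell_2^{m_1}$ with $\varepsilon=1/3$ and $\delta=1/2$, and gives $H_2:\ell_2^{m_1}\to Y$. The map $H=\frac34H_2H_1$ multiplies distances in each $W_l$ by factors between $1/(2\sqrt D)\ge1/D$ and $1$. ∎

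The proofs in Sections 2 and 3 rely on rotation invariance. They do not give the versions for subgaussian matrices in [6, Section 3] and [7].
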